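# Continuous-Time RNN with Invertible Weights and an Exact Parallel Scan: Classification by HiPPO-Type Matrices and Explicit Solution Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models keep their recurrence linear so that it can be evaluated by a parallel scan. We determine which nonlinear networks $\dot h=Lh+Gu+\sigma(Ah+Bu)$ can be evaluated in this way, exactly and for arbitrary step sizes. We assume that the activations are globally Lipschitz and not affine, that $A$ is invertible, and that the input reaches every neuron directly. Then a finite-dimensional scan exists if and only if the network is what we call a HiPPO forest. In such a network the activations are sinusoidal, and along each branch of a rooted forest the weights are a diagonal rescaling of the undamped HiPPO matrix $A^{\mathrm{hippo}}+\frac12I$, apart from one explicit family of two-neuron branches. For the undamped HiPPO matrix itself, we solve the sine network explicitly and show that its smallest scan has dimension $3N$, where $N$ is the number of neurons.

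## 1. Introduction

Sequence models in deep learning trade the richness of their recurrence against the cost of training. An RNN applies an activation function inside the recurrence, and is normally evaluated one step after another. A State Space Model (SSM), such as LSSL (Gu et al., 2021), S4 (Gu et al., 2022), S5 (Smith et al., 2023) or Mamba (Gu & Dao, 2024), keeps the recurrence linear in the state. A whole chunk of input then acts by an affine map, whose description does not grow with the length of the chunk, and all states can be computed by a parallel scan. This raises a basic question: which nonlinear RNNs also have an exact scan?

The continuous limit of the HiPPO matrix (Gu et al., 2020) suggests where to look. Takabatake & Yaguchi (2026) replaced this matrix by a Volterra operator and solved the resulting linear model with a Bessel function. That function is the Riemann function of the Klein–Gordon equation. If a sine activation is placed around their Volterra operator, the model becomes the sine-Gordon equation, which is integrable. We observe that integrability survives the return to finite dimensions: the sine RNN with the undamped HiPPO matrix is exactly a chain of Bäcklund transformations.

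Our main result is the converse. We start from arbitrary non-affine Lipschitz activations and an arbitrary invertible weight matrix, with no triangular or low-rank structure. The existence of a scan then forces the sine activation, the triangular shape, the separable Volterra kernel and, outside one explicit family, the weight $\frac12$ on the diagonal. The structure of the HiPPO matrix, which was derived from polynomial approximation, is thus recovered from a purely computational requirement.

**Contributions**

- We classify the continuous-time RNNs that have an exact scan for arbitrary step sizes, assuming non-affine Lipschitz activations, invertible weights and direct input to every neuron (Theorem 5.1). The same list results if a chunk only has to be summarized to accuracy $\varepsilon$ in $D\log_2(1/\varepsilon)+O(1)$ bits, for some fixed $D$.
- We solve the sine network with the undamped HiPPO matrix by $N$ scans of $2\times2$ matrices and a memoryless readout. Its smallest scan has dimension $3N$ (Theorem 6.1).
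- We show that this network retains a nonlinear form of the projection property of HiPPO at almost every state (Proposition 7.1).

## 2. Background

### 2.1. HiPPO Matrix and Its Continuous Limit

Neurons are indexed by $0,\dots,N-1$. Put $\chi(x)=\sqrt{2x+1}$ and $\chi_k=\chi(k)$. The HiPPO matrices are $A^{\mathrm{hippo}}=A^\circ-\frac12I$ and $B^{\mathrm{hippo}}=(\chi_k)_k$, where

$$
A^\circ_{kl}=-\chi_k\chi_lT_{kl},\qquad
T_{kl}=\begin{cases}1&(l<k)\\ \frac12&(l=k)\\ 0&(l>k).\end{cases}\tag{1}
$$

We call $A^\circ$ the *undamped HiPPO matrix*. Takabatake & Yaguchi (2026) read the diagonal of $T$ as the endpoint weight of the trapezoidal rule. This leads to their Continuized-HiPPO (CHIP) Operator $\mathcal A^\circ-\frac12\mathcal I$ and to their explicit formula:

$$
\mathcal A^\circ[f](x)=-\chi(x)\int_0^x\chi(\xi)f(\xi)\,d\xi,\qquad
e^{t\mathcal A^\circ}[\chi](x)=\chi(x)J_0\big(2\sqrt{t(x^2+x)}\big).\tag{2}
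$$

### 2.2. Continuous-Time RNN

**Definition 2.1.** *A continuous-time RNN with state $h\in\mathbb R^N$ and input $u\in\mathbb R^d$ is an equation*

$$
\dot h=V_u(h):=Lh+Gu+\sigma(Ah+Bu),\qquad \sigma(x)=(\sigma_k(x_k))_k,\tag{3}
$$

*where $L,G,A,B$ are real matrices and $\sigma_k:\mathbb R\to\mathbb R$.*

The activation may differ from neuron to neuron, so biases and time constants are included.

**Assumption 2.2.** *Each $\sigma_k$ is globally Lipschitz and not affine. The matrix $A$ is invertible. The input reaches every neuron directly, in one of two senses:*

- *(I) $B$ has no zero row;*
- *(II) $B=0$, and $AG$ has no zero row.*

Case (I) is the form used by Chang et al. (2019) and Erichson et al. (2021). Case (II), written in the variable $Ah$, is the form used by Hopfield (1984). None of the three conditions can simply be omitted. A scan exists trivially if all activations are affine, if $A=L=0$, or if $B=G=0$.

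### 2.3. Parallel Scan

A *chunk* $\mathsf u$ is a piecewise constant input with values $u_1,\dots,u_n$, held for times $\Delta_1,\dots,\Delta_n>0$. Its length and step sizes are arbitrary, as they are in an SSM with trainable or input-dependent steps. Let $\Phi_{\mathsf u}:\mathbb R^N\to\mathbb R^N$ send the initial state of (3) to the final state. A scan processes a chunk before its initial state is known, so it must represent the whole map $\Phi_{\mathsf u}$.

**Definition 2.3.** *We consider three properties of a network, each with a dimension $D<\infty$.*

- *(S1) Exact scan. A connected Lie group of dimension $D$ acts smoothly on $\mathbb R^N$, and every $\Phi_{\mathsf u}$ is the action of a group element.*
- *(S2) Exact summary. There are a second countable smooth manifold $\mathcal S$ of dimension $D$ and a locally Lipschitz map $\mathrm{Dec}:\mathcal S\times\mathbb R^N\to\mathbb R^N$ such that every $\Phi_{\mathsf u}$ equals $\mathrm{Dec}(g,\cdot)$ for some $g\in\mathcal S$.*
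- *(S3) Approximate summary. For every $R$, the maps $\Phi_{\mathsf u}$ with all $|u_r|\le R$ and $\sum_r\Delta_r\le R$, restricted to $|h|\le R$, can be covered by $O_R(\varepsilon^{-D})$ balls of radius $\varepsilon$ in the supremum norm, as $\varepsilon\to0$.*

Under (S1), all states along $n$ steps are obtained from prefix products in the group, in $O(\log n)$ rounds (Blelloch, 1990). The other two properties ask for much less. (S2) requires no rule for combining summaries and no regularity of the encoder. (S3) only counts bits, and requires no regularity of the decoder either.

## 3. Related Work

### 3.1. Parallel Evaluation of Recurrent Models

Scans for linear recurrent layers were developed by Martin & Cundy (2018) and Smith et al. (2023). The expressive limits of such layers have been studied through state tracking (Merrill et al., 2024; Shakerinava et al., 2026). Nonlinear recurrences can be parallelized by Newton-type iterations (Lim et al., 2024; Gonzalez et al., 2024), at a cost that depends on how fast the iteration converges. In an algebraic model of computation, Kung (1976) showed that scalar rational recurrences of degree greater than one admit only a constant speedup.

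We ask when a single scan is exact. We know of no earlier classification of this kind for coupled networks of the form (3).

### 3.2. HiPPO and Its Extensions

HiPPO was derived from online projection onto polynomials (Gu et al., 2020). Later work enlarged the family of bases and memory mechanisms (Gu et al., 2023; Goffinet et al., 2026). The closest work is that of Takabatake & Yaguchi (2026), who proved that a separable Volterra structure suffices for an explicit solution of the linear model. We show that in the nonlinear setting of Assumption 2.2 the discrete version of this structure is necessary for a scan.

### 3.3. Lie Algebras of Vector Fields

The link between finite-dimensional Lie algebras and solution formulas goes back to Lie & Scheffers (1893). We use a theorem of Palais (1957) and an argument of Krener (1974). Sontag & Sussmann (1997) studied controllability of $\dot h=\tanh(Ah+Bu)$.

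Finite-dimensionality has been characterized for other families of vector fields, including those of Toda-type systems (Shabat & Yamilov, 1981) and monomial fields on toric varieties (Arzhantsev & Zaidenberg, 2022). Our test for two-cycles is of the latter kind, and our use of singular trajectories follows the idea of the Painlevé test. The difficulty here is that one input drives many neurons. The Lie algebra therefore contains sums over neurons, and need not contain the individual terms.

### 3.4. Bäcklund Transformations

Bäcklund transformations of the sine-Gordon equation and Bianchi's permutability formula are classical (Rogers & Schief, 2002). They also describe bicycle tracks (Bor et al., 2020). It is likewise known that a sinusoidally driven phase evolves by Möbius maps (Marvel et al., 2009). Section 6 uses these ideas. Our contribution is their identification with the HiPPO matrix and, chiefly, the converse theorem.

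## 4. Sine-HiPPO Network

### 4.1. Definition of Sine-HiPPO Network

Consider the CHIP model without damping, $\partial_th=\mathcal A^\circ h+\chi u$, and put

$$
\theta(t,x)=u(t)-\int_0^x\chi(\xi)h(t,\xi)\,d\xi,\qquad X=x^2+x.
$$

The model reads $\partial_th=\chi\theta$, so $\partial_t\partial_X\theta=-\theta$. This explains the function $J_0(2\sqrt{tX})$ in (2). The nonlinear model $\partial_th=\chi\sin\theta$ gives the sine-Gordon equation $\partial_t\partial_X\theta=-\sin\theta$. We make the same replacement for the matrix.

**Definition 4.1.** *The Sine-HiPPO Network is (3) with $L=G=0$, $A=A^\circ$, $B=B^{\mathrm{hippo}}$ and $\sigma_k(x)=\chi_k\sin(x/\chi_k)$.*

In the variables $\phi_k=\chi_kh_k/2$ it becomes

$$
\dot\phi_k=a_k\sin\Big(u-\phi_k-2\sum_{l<k}\phi_l\Big)\tag{4}
$$

with $a_k=k+\frac12$. For general nonzero rates $a_k$, we call (4) a *chain*. With $\theta_k=u-2\sum_{l<k}\phi_l$, it reads

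$$
\frac{d}{dt}\,\frac{\theta_k-\theta_{k+1}}2=a_k\sin\frac{\theta_k+\theta_{k+1}}2 .
$$

This is one of the two equations of the sine-Gordon Bäcklund transformation.

### 4.2. HiPPO Forest

A signal $\theta_k$ can feed more than one neuron, so chains can branch. For a rooted forest on the neurons, write $l\prec k$ if $l$ is a proper ancestor of $k$.

**Definition 4.2.** *A network is a HiPPO forest if an invertible affine change of each coordinate separately brings it to the form*

$$
\dot\phi_k=s_k(u)+a_k\sin\Big(\beta_k\cdot u-\phi_k-\sum_{l\prec k}m_{kl}\phi_l\Big)\tag{5}
$$

*for some rooted forest, where $a_k\neq0$, $\beta_k\in\mathbb R^d$, the functions $s_k$ are affine, and the following hold.*

- *(F1) Every $m_{kl}$ with $l\prec k$ equals $2$, with one permitted exception. If $l$ is a root and $k$ is a childless child of $l$, then $m_{kl}$ may be an integer $m\ge3$, provided that $|a_k|=(m-1)|a_l|$.*
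- *(F2) The vector $\beta_k$ and the function $\rho_k=s_k+\sum_{l\prec k}m_{kl}s_l$ depend only on the tree that contains $k$.*

We write $M=(m_{kl})$, with $m_{kk}=1$ and all remaining entries zero. On a path from a root to a leaf that is not exceptional, $M$ restricts to $2T$, and the rates $a_k$ are free parameters. The chain (4) has $s_k=0$ and $\beta_k=1$. A chain with $s_k(u)=(-1)^ku$ and $\beta_k=0$ is an example in case (II).

## 5. Classification of RNNs with an Exact Scan

### 5.1. Results

**Theorem 5.1.** *Under Assumption 2.2, the following are equivalent.*

1. *The network has an exact scan (S1).*
2. *The network has an exact summary (S2).*
3. *The network has an approximate summary (S3).*
4. *The network is a HiPPO forest.*

*In this case the least possible $D$ is the same in (S1), (S2) and (S3). It is the dimension of the Lie algebra $\mathfrak g$ generated by the vector fields $V_u$, $u\in\mathbb R^d$.*

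**Corollary 5.2.** *Suppose that a network satisfies Assumption 2.2 and one of (S1)–(S3).*

1. *Each activation is an affine function plus one sinusoid. In particular, none is tanh, sigmoid, ReLU, softplus or GELU.*
2. *If all activations are bounded, then $L=0$.*
3. *If $N\ge3$ and every two neurons are connected in $A$ in at least one direction, then, after reordering the neurons,*
$$
A=\Lambda_1\Big(A^{\mathrm{hippo}}+\frac12I\Big)\Lambda_2
$$
*with invertible diagonal matrices $\Lambda_1,\Lambda_2$.*

*Proof.* Both statements are proved in Appendix E.

### 5.2. Analysis of the Lie Algebra

The theorem rests on three propositions. A *trigonometric polynomial* means a finite linear combination of functions $e^{i\omega x}$ with arbitrary real frequencies.

**Proposition 5.3.** *Under Assumption 2.2, suppose that (S2) or (S3) holds with dimension $D$. Then each $\sigma_k$ is a linear function $\gamma_kx$ plus a trigonometric polynomial, and $\dim\mathfrak g\le D$.*

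*Proof.* The proof is in Appendix A.

**Proposition 5.4.** *Under Assumption 2.2, suppose that the activations have this form and that $\dim\mathfrak g<\infty$. Then the network is a HiPPO forest. Moreover, each $\sigma_k$ has exactly one positive frequency, $L=-\operatorname{diag}(\gamma_k)A$, and $A=\Lambda_1M\Lambda_2$ with invertible diagonal matrices $\Lambda_1,\Lambda_2$.*

*Proof.* The proof is in Appendix B.

This is the main step. Passing to leading terms isolates two or three neurons from the rest. Finite dimension then forces certain functions to be polynomials in time along complex trajectories. On trajectories that approach a singularity, this determines first the shape of $M$ and then its entries.

**Proposition 5.5.** *Every HiPPO forest has $\dim\mathfrak g<\infty$.*

*Proof.* The proof is in Appendix D.

## 6. An Explicit Representation of Sine-HiPPO Network

For $0<\kappa<1$ and $u\in\mathbb R$, put

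$$
p_\kappa(x)=x+2\arctan\frac{\kappa\sin x}{1-\kappa\cos x},\qquad
Q(u)=\begin{pmatrix}\cos u&\sin u\\ \sin u&-\cos u\end{pmatrix}.
$$

Given $0<a_0<\dots<a_{N-1}$, define a readout $\mathcal R:\psi\mapsto\phi$ by

$$
\psi^{(0)}_k=\psi_k,\qquad \phi_j=\psi^{(j)}_j,\qquad
\psi^{(j+1)}_k=p_{a_j/a_k}\big(\psi^{(j)}_k-\phi_j\big)-\phi_j\quad(k>j).\tag{6}
$$

**Theorem 6.1.** *Let $0<a_0<\dots<a_{N-1}$, as in the Sine-HiPPO Network. Then $\mathcal R$ is a diffeomorphism of $\mathbb R^N$ that fixes $0$. For piecewise continuous $u$, the solutions of (4) are exactly*

$$
\phi=\mathcal R(2\arg z_0,\dots,2\arg z_{N-1}),\qquad \dot z_k=\frac{a_k}2Q(u)z_k,\tag{7}
$$

*where $z_k\in\mathbb R^2\setminus\{0\}$ and the arguments are continuous in time. The least dimension in (S1)–(S3) is $3N$.*

*Proof.* The proof is in Appendix C.

Since $Q(u)^2=I$, a step of size $\Delta$ multiplies $z_k$, up to a positive scalar, by

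$$
I+\tanh(a_k\Delta/2)\,Q(u).
$$

This matrix is positive definite, so it turns every vector by less than $\pi/2$. The continuous argument is therefore a prefix sum of principal angles.

For $n$ steps, the scans take $O(Nn)$ operations and depth $O(\log n)$. The readout takes $O(N^2)$ operations and depth $O(N)$, independently at each step. Here we count real arithmetic and elementary functions at unit cost. There is no discretization error for any step size.

## 7. Comparison with the Original HiPPO

The linearization of the Sine-HiPPO Network at rest is $\dot h=A^\circ h+B^{\mathrm{hippo}}u$. Its state encodes the orthogonal projection of the past input onto the functions $e^{(k+1/2)t}$, $t\le0$. That projection is the past input of least energy that produces the state. This description survives the nonlinearity.

Regard $\phi$ modulo $2\pi$. A *history* of $\phi^*$ is a piecewise continuous input on $(-\infty,0]$, together with a solution of (4) that tends to $0$ as $t\to-\infty$ and equals $\phi^*$ at $t=0$.

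**Proposition 7.1.** *Let all $a_k>0$. Every history of $\phi^*$ satisfies*

$$
\sum_k\frac2{a_k}(1-\cos\phi^*_k)\le\int_{-\infty}^0(1-\cos u)\,dt.\tag{8}
$$

*For almost every $\phi^*$, equality is attained by exactly one history, where inputs are identified modulo $2\pi$ and almost everywhere. It is obtained by solving (4) backward from $\phi^*$ with $u=2\sum_k\phi_k$.*

*Proof.* The proof is in Appendix F.

For $a_k=k+\frac12$, the quadratic part of (8) is Bessel's inequality $|h|^2\le\int u^2$.

There are two further points of comparison.

First, the damping $-\frac12I$ in $A^{\mathrm{hippo}}$ cannot be retained. Outside bounded activations, it is excluded by Corollary 5.2. Inside the activations, with $B=B^{\mathrm{hippo}}$ and $N\ge2$, formula (10) below gives $m_{10}=\beta_1/\beta_0$. Then (F2) forces $m_{10}=1$, which violates (F1).

Second, the derivative of $\mathcal R$ at $0$ is, up to diagonal scaling, an eigenvector matrix of the HiPPO matrix. This diagonalization is numerically unstable for large $N$ (Gu et al., 2022). Theorem 6.1 concerns exact arithmetic, and we make no claim about floating-point stability.

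## 8. Conclusion

We classified the continuous-time RNNs that have an exact parallel scan for arbitrary step sizes, assuming non-affine Lipschitz activations, invertible weights and direct input to every neuron. They are the HiPPO forests. The classification does not cover gated networks, singular weight matrices, or recurrences defined only at one fixed step size. These cases, a well-conditioned implementation of (7), and experiments with the resulting layer are left open.

## A. The Proof of Proposition 5.3

In all appendices, $\mathbf 1_k$ denotes a standard basis vector.

We run several copies of the network with the same input. For a tuple $\mathbf h=(h^1,\dots,h^p)$, maps and vector fields act on each entry. Finitely many linearly independent vector fields have linearly independent values at some tuple, because point evaluations span the dual of their span.

**Lemma A.1.** *Assume (S2) or (S3). Fix $\mathbf h$, $R$ and an affine map $\pi:\mathbb R^{Np}\to\mathbb R^n$. Consider the points $\pi(\Phi_{\mathsf u}(\mathbf h))$ for chunks whose values and total duration are bounded by $R$. If these points cover a nonempty open set, then $n\le D$.*

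*Proof.* Under (S2), the points lie in a locally Lipschitz image of $\mathcal S$, which has Hausdorff dimension at most $D$. Under (S3), they are covered by $O(\varepsilon^{-D})$ balls of radius $\varepsilon$. $\square$

**The activations.** For $v\in\mathbb R^d$, put $W_v=V_v$ in case (I), and $W_v(h)=V_0(h+Gv)$ in case (II). We show that these fields span a space of dimension at most $D$.

Let $W_{v_1},\dots,W_{v_n}$ be independent. Choose $\mathbf h$ and an affine $\pi$ with $\pi(\mathbf h)=0$ whose linear part sends $W_{v_r}(\mathbf h)$ to $\mathbf 1_r$. Starting at $\mathbf h$, follow these fields in turn for times $t_1,\dots,t_n$, and let $P(t)$ be the image of the endpoint under $\pi$. The fields are Lipschitz, so $P(t)=t+O(|t|^2)$. For small $\delta$,

$$
\max_{t\in\Omega}|P(t)-t|_\infty<\delta/4,\qquad \Omega=[\delta,2\delta]^n.\tag{9}
$$

In case (I), $P$ is realized by chunks. In case (II), the flow of $W_v$ is the flow of $V_0$ conjugated by the translation $h\mapsto h+Gv$. Since $B=0$, holding the input $\pm v/\eta$ for time $\eta$ converges to the translation by $\pm Gv$, locally uniformly as $\eta\to0$. Replace the translations by such steps, with $\eta$ small and fixed. The resulting map, again called $P$, is continuous, is realized by bounded chunks, and still satisfies (9).

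If $z$ is within $\delta/4$ of the center of $\Omega$ in the maximum norm, then $t\mapsto z+t-P(t)$ maps $\Omega$ into itself. Brouwer's theorem gives $z\in P(\Omega)$. By Lemma A.1, $n\le D$.

Put $x=Ah$. Up to a constant, the $k$-th component of $W_v-W_0$ is $\sigma_k(x_k+\tau)-\sigma_k(x_k)$, where $\tau=(Bv)_k$ in case (I) and $\tau=(AGv)_k$ in case (II). Both $x_k$ and $\tau$ range over $\mathbb R$. Hence the translates of $\sigma_k$ span a finite-dimensional space.

Translation acts on this space as a continuous one-parameter matrix group. Evaluating at $0$ shows that $\sigma_k$ is an exponential polynomial. Its derivative is a bounded exponential polynomial, and is therefore a trigonometric polynomial. This gives the stated form of $\sigma_k$. In particular, the fields $V_u$ are analytic.

**The dimension.** We use the argument of Krener (1974). Suppose that $\mathfrak g$ contains $D+1$ independent fields. Choose $\mathbf h$ so that their values are independent throughout an open neighborhood $U$ of $\mathbf h$.

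For each finite list of input values, consider the smooth map $(\Delta_1,\dots,\Delta_r)\mapsto\Phi_{\mathsf u}(\mathbf h)$ on $(0,\infty)^r$. Among all these maps and all points that they send into $U$, choose a map and a point of maximal rank $n$. Lemma A.1 gives $n\le D$.

By the constant rank theorem, a neighborhood of the chosen point is mapped onto an $n$-dimensional submanifold $\Sigma\subset U$. Every $V_u$ is tangent to $\Sigma$, since otherwise appending a short step with value $u$ would raise the rank. So all of $\mathfrak g$ is tangent to $\Sigma$, and $n\ge D+1$. This is a contradiction. $\square$

## B. The Proof of Proposition 5.4

### B.1. Removing the Linear Terms

Case (II) reduces to case (I). Indeed, $\mathfrak g$ then contains the constant fields $Gv=V_v-V_0$. Being finite-dimensional, it also contains the pointwise convergent Taylor series

$$
W_v=\sum_{n\ge0}\frac{(\operatorname{ad}Gv)^nV_0}{n!}.
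$$

The network $\dot h=W_v(h)+Gu$, with input $(u,v)$, is in case (I) and has the same $\mathfrak g$, $L$, $A$ and $\sigma$. If it is a HiPPO forest, setting $v=0$ shows that the original network is one too.

We therefore assume (I). In this appendix, $\mathfrak g$ denotes the complexified algebra and $D$ its dimension. Let $b_k$ be the rows of $B$, let $x=Ah$, and write

$$
\sigma_k(x)=\gamma_kx+\sum_\omega\hat\sigma_k(\omega)e^{i\omega x},\qquad \Gamma=\operatorname{diag}(\gamma_k).
$$

The nonzero frequencies of each $\sigma_k$ form a nonempty set that is symmetric about $0$. We have

$$
V_u=V^*+(G+\Gamma B)u+\sum_{\xi\ne0}e^{i\xi\cdot u}X_\xi,\qquad
X_\xi=\sum_{(k,\omega):\ \omega b_k=\xi}\hat\sigma_k(\omega)e^{i\omega x_k}\partial_{h_k},
$$

where $V^*(h)=Kh+\text{const}$ and $K=L+\Gamma A$. The constant function, the coordinates of $u$ and the functions $e^{i\xi\cdot u}$ are linearly independent. Hence $V^*$ and every $X_\xi$ belong to $\mathfrak g$. Each neuron contributes at most one term to $X_\xi$. Different terms have different exponentials, because $A$ is invertible.

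If $P$ is a polynomial vector field of degree $n$, then

$$
[V^*,e^{i\omega x_k}P]=e^{i\omega x_k}\big(i\omega(AKh)_kP+\text{terms of degree at most }n\big).
$$

Suppose that row $k$ of $AK$ is nonzero, and let $\omega\neq0$ be a frequency of $\sigma_k$. Then the coefficient of $e^{i\omega x_k}$ in $(\operatorname{ad}V^*)^nX_{\omega b_k}$ has degree exactly $n$ for every $n$. This contradicts $D<\infty$. Hence $K=0$, that is, $L=-\Gamma A$.

### B.2. Leading Terms

Every element of $\mathfrak g$ is now a finite sum of terms $e^{i\nu\cdot x}v_\nu$, with a *frequency* $\nu\in\mathbb R^N$ and a constant field $v_\nu$. This is true in any affine coordinates $x$. Given $\ell\in\mathbb R^N$, assign to such a term the degree $\ell\cdot\nu$. Degrees add under brackets. For $X\neq0$, let $X^\ell$ be its part of highest degree.

**Lemma B.1.** *The fields $X^\ell$, for $0\ne X\in\mathfrak g$, span a Lie algebra $\mathfrak g^\ell$ of dimension $D$. If $X,Y\in\mathfrak g^\ell$ are homogeneous and $X$ has nonzero degree, then $(\operatorname{ad}X)^DY=0$. If in addition $Xc=0$ for a function $c$, then $X^D(Yc)=0$, so $Yc$ is a polynomial in time along trajectories of $X$.*

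*Proof.* The space $\mathfrak g^\ell$ is the associated graded algebra of the filtration of $\mathfrak g$ by degree, so it has dimension $D$. The $D+1$ fields $(\operatorname{ad}X)^nY$, $0\le n\le D$, lie in different degrees. One of them must vanish, and hence so does the last. Finally, $Xc=0$ gives $[X,Y]c=X(Yc)$, and we iterate this identity. $\square$

### B.3. The Activations Are Sinusoids

**The diagonal of $A$ has no zero.** Suppose that $A_{jj}=0$. Since $A$ is invertible, $A_{kj}\ne0$ for some $k\ne j$. Choose nonzero frequencies $\omega$ of $\sigma_j$ and $\nu$ of $\sigma_k$, with signs such that $(\omega b_j)\cdot(\nu b_k)\le0$. Take $\ell=\omega\mathbf 1_j+\nu\mathbf 1_k$.

In $X_{\omega b_j}$, the term of neuron $j$ has degree $\omega^2>0$. A term of neuron $k$ would have a frequency $\nu'$ with $\nu'b_k=\omega b_j$, so its degree $\nu\nu'$ would be at most $0$. All other terms have degree $0$. The same reasoning applies to $X_{\nu b_k}$. Thus $\mathfrak g^\ell$ contains

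$$
X=e^{i\omega x_j}\partial_{h_j},\qquad Y=e^{i\nu x_k}\partial_{h_k}.
$$

We have $Xh_k=0$, but $X^D(Yh_k)=(i\nu A_{kj})^De^{i(\nu x_k+D\omega x_j)}\ne0$. This contradicts Lemma B.1.

**There is only one positive frequency.** Suppose that $\sigma_k$ has frequencies $0<\omega<\nu$, and take $\ell=\mathbf 1_k$. Then $\mathfrak g^\ell$ contains $X=e^{i\omega x_k}\partial_{h_k}$ and $Y=e^{i\nu x_k}\partial_{h_k}$, and

$$
(\operatorname{ad}X)^DY=(iA_{kk})^D\prod_{r=0}^{D-1}\big(\nu+(r-1)\omega\big)\,e^{i(\nu+D\omega)x_k}\partial_{h_k}\ne0 .
$$

This again contradicts Lemma B.1.

### B.4. The Weights Are Nonnegative Integers

Each $\sigma_k$ is now an affine function plus $\alpha_k\sin(\omega_kx+\delta_k)$, with $\alpha_k\omega_k\neq0$. Put

$$
m_{kl}=\frac{\omega_kA_{kl}}{\omega_lA_{ll}},\qquad \beta_k=\omega_kb_k,\qquad a_k=-\alpha_k\omega_kA_{kk}.\tag{10}
$$

The matrix $M=(m_{kl})$ is a diagonal rescaling of $A$, is invertible, and has unit diagonal. In the variables $\phi_k=-\omega_kA_{kk}h_k-(M^{-1}\delta)_k$, the network is

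$$
\dot\phi_k=s_k(u)+a_k\sin\big(\beta_k\cdot u-(M\phi)_k\big)
$$

with $s_k$ affine. We may change the sign of each triple $(\alpha_k,\omega_k,\delta_k)$. We choose these signs so that the first nonzero entry of every $\beta_k$ is positive. Then $\beta_k\ne-\beta_l$ for all $k,l$.

From here on, let $x=M\phi$ and $\rho=Ms$, and define

$$
Z_u=\sum_ks_k(u)\partial_{\phi_k},\qquad e_k=-ie^{-ix_k}\partial_{\phi_k},\qquad f_k=-ie^{ix_k}\partial_{\phi_k}.
$$

Then

$$
\begin{gathered}
V_u=Z_u+\frac12\sum_ka_k\big(e^{i\beta_k\cdot u}e_k-e^{-i\beta_k\cdot u}f_k\big),\\
[Z_u,e_k]=-i\rho_k(u)e_k,\qquad [Z_u,f_k]=i\rho_k(u)f_k .
\end{gathered}\tag{11}
$$

Divide the neurons into *classes* according to the pair $(\beta_k,\rho_k)$. For every class $C$, the fields

$$
E_C=\sum_{k\in C}a_ke_k,\qquad F_C=\sum_{k\in C}a_kf_k
$$

belong to $\mathfrak g$. To see this, first use the independence of the functions of $u$ in (11). It puts $Z_u$, and the sums over each value of $\beta_k$, in $\mathfrak g$. Then choose $u$ at which different functions $\rho_k$ take different values, and separate the classes by polynomials in $\operatorname{ad}Z_u$.

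Let $j\in C$ and $k\in C'$ be different neurons. For $\ell=\mathbf 1_k-\mathbf 1_j$, the leading parts of $E_C$ and $F_{C'}$ are $a_je_j$ and $a_kf_k$. We have $e_j\phi_k=0$ and

$$
e_j^D\big(e^{\pm ix_k}\big)=\prod_{r=0}^{D-1}(\pm m_{kj}-r)\,e^{i(\pm x_k-Dx_j)}.
$$

Lemma B.1, with the upper sign, shows that $m_{kj}$ is a nonnegative integer.

If $C\ne C'$, we can also take $\ell=-\mathbf 1_j-\mathbf 1_k$, for which $E_C$ and $E_{C'}$ have leading parts $a_je_j$ and $a_ke_k$. The lower sign then gives $m_{kj}\le0$. So different classes are not coupled, which will give (F2).

### B.5. The Neurons Form a Forest

Fix a class, and write $E,F$ for its two fields. Put $y_k=e^{i\phi_k}$ and $\mu_k=\prod_{l\ne k}y_l^{m_{kl}}$. Then

$$
e_k=\mu_k^{-1}\partial_{y_k},\qquad f_k=\mu_ky_k^2\,\partial_{y_k}.\tag{12}
$$

These fields have Laurent polynomial coefficients. Their bracket identities therefore extend to $(\mathbb C\setminus\{0\})^N$, and Lemma B.1 applies to complex trajectories. For $j\neq k$, write $j\prec k$ if $m_{kj}>0$.

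**Lemma B.2.** *The relations $j\prec k$ and $k\prec j$ cannot both hold.*

*Proof.* Suppose they do. By symmetry, assume $m=m_{kj}\ge m'=m_{jk}\ge1$. Put $p=y_j$ and $q=1/y_k$, and let

$$
H(n_1,n_2)=n_1p^{n_1-1}q^{n_2}\partial_q-n_2p^{n_1}q^{n_2-1}\partial_p
$$

be the Hamiltonian field of $p^{n_1}q^{n_2}$. Then

$$
[H(n_1,n_2),H(n_3,n_4)]=(n_1n_4-n_2n_3)\,H(n_1+n_3-1,\,n_2+n_4-1).
$$

Up to nonzero factors that do not depend on $p$ or $q$, the fields $e_j$, $f_k$ and $W=[e_j,f_k]$ are $H(0,m'+1)$, $H(m+1,0)$ and $H(m,m')$. Up to such a factor, $(\operatorname{ad}W)^nf_k$ is

$$
\prod_{r=0}^{n-1}\big(r(m'-m)-m'(m+1)\big)\;H\big(m+1+n(m-1),\,n(m'-1)\big).
$$

Every factor in the product is negative, so these fields are all nonzero. They have the distinct frequencies $\mathbf 1_k+n(\mathbf 1_k-\mathbf 1_j)$, and they lie in $\mathfrak g^\ell$ for $\ell=\mathbf 1_k-\mathbf 1_j$. This contradicts $\dim\mathfrak g^\ell<\infty$. $\square$

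For $m\ge2$ let $g_m(y)=y^{1-m}/(1-m)$. Let $g_1$ be a branch of the logarithm near the curve under consideration. In both cases $g_m'(y)=y^{-m}$, and $|g_m(y)|\to\infty$ as $y\to0$.

**Lemma B.3.** *Let $j,k,l$ be distinct neurons of the class, with $j\prec k$ and $m_{lj}=0$. Then $m_{lk}=0$ and $m_{jl}=m_{kl}$.*

*Proof.* For $\ell=\mathbf 1_l-\mathbf 1_j-\mathbf 1_k$, the algebra $\mathfrak g^\ell$ contains $X=a_je_j+a_ke_k$ and $Y=f_l$, both of degree $1$. Put $m=m_{kj}$. Since $m_{jk}=0$, the monomial $\zeta=\mu_jy_j^m/\mu_k$ involves neither $y_j$ nor $y_k$. By (12), $X$ annihilates $y_l$ and

$$
c=y_k-\frac{a_k}{a_j}\,\zeta\,g_m(y_j).
$$

For small $t>0$, consider the trajectory of $X$ on which $y_j=a_jt$, $y_k=(a_k/a_j)g_m(y_j)$, and all other coordinates equal $1$.

Along it, $Yy_l=y_k^{m_{lk}}$. This must be a polynomial in $t$, and $|y_k|\to\infty$ as $t\to0$. Hence $m_{lk}=0$. It follows that $\mu_l=1$ along the trajectory, so

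$$
Yc=-\frac{a_k}{a_j}(m_{jl}-m_{kl})\,g_m(a_jt).
$$

This must also be a polynomial, so $m_{jl}=m_{kl}$. $\square$

The two lemmas have three consequences.

- If $j\prec k\prec l$, then $l\neq j$, and $m_{lj}=0$ would give $m_{lk}=0$. So $\prec$ is a strict partial order.
- If $j\ne l$ both precede $k$, and $j\not\prec l$, then $m_{jl}=m_{kl}>0$, so $l\prec j$. The predecessors of each neuron are thus totally ordered, and $\prec$ is the ancestor relation of a rooted forest.
- If $l\prec j\prec k$, then $m_{lj}=0$, so $m_{kl}=m_{jl}$.

In particular, if $j$ is the parent of $k$, then

$$
\mu_k=\mu_j\,y_j^{m_{kj}}.\tag{13}
$$

### B.6. The Weights Satisfy (F1)

We apply Lemma B.1 to $E$ and $F$ themselves, which are homogeneous for $\ell=(1,\dots,1)$. Let $j$ be the parent of $k$, and put $m=m_{kj}$. By (12) and (13), the function $c_k=y_k-(a_k/a_j)g_m(y_j)$ satisfies

$$
Ec_k=0,\qquad Fc_k=a_k\mu_j\big(y_j^my_k^2-y_j^{2-m}\big).\tag{14}
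$$

So $Fc_k$ is a polynomial in time along trajectories of $E$. The equations $\dot y_r=a_r/\mu_r$ for $k$ and its ancestors form a closed system, and only these variables occur in (14). It suffices to specify a trajectory in them.

Start with $y_j=0$ and with all ancestors of $j$ equal to $1$. The equations for these variables are regular there. As $t\downarrow0$, we have $\mu_j\to1$ and $y_j\sim a_jt$. Put $y_k=(a_k/a_j)g_m(y_j)$, which solves the equation for $y_k$.

If $m=1$, then $Fc_k$ is asymptotic to a nonzero multiple of $t\log^2t$, which is impossible for a polynomial. So $m\ge2$ on every edge, and

$$
Fc_k=a_k\mu_j\,y_j^{2-m}\Big(\frac{a_k^2}{(m-1)^2a_j^2}-1\Big).
$$

This is bounded as $t\downarrow0$ only if $m=2$ or $|a_k|=(m-1)|a_j|$.

Now suppose that $k$ has a child $l$, and put $m'=m_{lk}\ge2$. Extend the trajectory by $y_l=1+(a_l/a_k)g_{m'}(y_k)$. Since $|y_k|\to\infty$, we have $y_l\to1$. Formula (14) for the edge from $k$ to $l$ gives

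$$
Fc_l\sim a_l\,y_j^m\,y_k^{m'}\sim \mathrm{const}\cdot t^{\,1-(m-1)(m'-1)}
$$

with a nonzero constant. Hence $(m-1)(m'-1)\le1$, that is, $m=m'=2$.

An edge with $m\ne2$ therefore has no edge directly above or below it. It joins a root to a childless child and satisfies $|a_k|=(m-1)|a_j|$. By (13), the weight from any more distant ancestor equals the weight of an edge that has another edge below it, so it is $2$. This proves (F1). Each tree lies in one class, which proves (F2). $\square$

## C. The Proof of Theorem 6.1

We first verify Bianchi's formula in the form that we need. Direct computation gives

$$
e^{ip_\kappa(x)}=\frac{e^{ix}-\kappa}{1-\kappa e^{ix}},\qquad p_\kappa'(x)=\frac{1-\kappa^2}{1-2\kappa\cos x+\kappa^2}>0 .
$$

**Lemma C.1.** *Let $0<a<\lambda$, and suppose that $\dot\phi=a\sin(\theta-\phi)$ and $\dot\psi=\lambda\sin(\theta-\psi)$. Then $\tilde\psi=p_{a/\lambda}(\psi-\phi)-\phi$ satisfies*

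$$
\frac{d\tilde\psi}{dt}=\lambda\sin(\theta-2\phi-\tilde\psi).
$$

*Proof.* Put $w=e^{i\theta}$, $y=e^{i\phi}$, $r=e^{i\psi}$ and $\tilde r=e^{i\tilde\psi}$. Then

$$
\dot y=\frac a2\Big(w-\frac{y^2}w\Big),\qquad \dot r=\frac\lambda2\Big(w-\frac{r^2}w\Big),\qquad \tilde r=\frac{\lambda r/y-a}{\lambda y-ar}.
$$

On functions of $(y,r)$, the time derivative is $\frac w2\mathsf E-\frac1{2w}\mathsf F$, where $\mathsf E=a\partial_y+\lambda\partial_r$ and $\mathsf F=ay^2\partial_y+\lambda r^2\partial_r$.

Since $\mathsf E(\lambda y-ar)=0$ and $\mathsf E(r/y)=(\lambda y-ar)/y^2$, we have $\mathsf E\tilde r=\lambda/y^2$. The substitution $(y,r)\mapsto(1/y,1/r)$ turns $\mathsf E$ into $-\mathsf F$ and $\tilde r$ into $1/\tilde r$. Hence $\mathsf F\tilde r=\lambda y^2\tilde r^2$. Therefore

$$
\frac{d\tilde r}{dt}=\frac\lambda2\Big(\tilde w-\frac{\tilde r^2}{\tilde w}\Big),\qquad \tilde w=\frac w{y^2}=e^{i(\theta-2\phi)},
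$$

which is the claim. $\square$

*Proof of Theorem 6.1.* Each $p_\kappa$ is a diffeomorphism of $\mathbb R$ that fixes $0$. In (6), $\phi_k$ depends only on $\psi_0,\dots,\psi_k$. As a function of $\psi_k$, it is a composition of translations and maps $p_\kappa$. So $\mathcal R$ is a diffeomorphism that fixes $0$.

Identify $\mathbb R^2$ with $\mathbb C$, so that $Q(u)z=e^{iu}\bar z$. For $\psi_k=2\arg z_k$, equation (7) gives

$$
\dot\psi_k=2\operatorname{Im}(\dot z_k/z_k)=a_k\sin(u-\psi_k).\tag{15}
$$

By Lemma C.1 and induction on $j$, each $\psi_k^{(j)}$ with $k\ge j$ solves (15) with $u$ replaced by $\theta_j=u-2\sum_{l<j}\phi_l$. For $j=k$, this is (4). Since $\mathcal R$ is onto, every solution is obtained.

The map $\mathcal R$ does not depend on $u$, so it identifies $\mathfrak g$ with the Lie algebra of (15). This algebra is generated by

$$
X=\sum_ka_k\cos\psi_k\,\partial_{\psi_k},\qquad Y=\sum_ka_k\sin\psi_k\,\partial_{\psi_k}.
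$$

Its complexification lies in the $3N$-dimensional Lie algebra spanned by the fields $\partial_{\psi_k}$ and $e^{\pm i\psi_k}\partial_{\psi_k}$.

The bracket $[X,Y]=\sum_ka_k^2\partial_{\psi_k}$ acts on $e^{\pm i\psi_k}\partial_{\psi_k}$ with the distinct eigenvalues $\pm ia_k^2$. Applying polynomials in this action to $X\pm iY$ produces each of these fields, and their brackets produce each $\partial_{\psi_k}$. Thus $\dim\mathfrak g=3N$.

So far we have not used Theorem 5.1. That theorem now identifies $3N$ as the least dimension in (S1)–(S3). $\square$

## D. The Proof of Proposition 5.5

We use the notation of (11) and (12). For a tree $\mathcal T$, let $\mathfrak h_{\mathcal T}$ be the Lie algebra generated by $E=\sum_{k\in\mathcal T}a_ke_k$ and $F=\sum_{k\in\mathcal T}a_kf_k$. The algebras of different trees commute. By (F2) and (11), the constant fields $Z_u$ normalize each of them. Hence

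$$
\operatorname{span}\{Z_u\}+\sum_{\mathcal T}\mathfrak h_{\mathcal T}
$$

is a Lie algebra, and by (F2) it contains every $V_u$.

The variables on a path from the root to a leaf form a closed system. Restriction to such a path is therefore a Lie algebra homomorphism, and these restrictions together are injective on $\mathfrak h_{\mathcal T}$. It suffices to treat one path.

**A path of $n$ neurons with all weights $2$.** If $0<a_0<\dots<a_{n-1}$, the algebra has dimension $3n$ by Appendix C. Every iterated bracket of $E$ and $F$ is a finite sum of fixed Laurent monomial fields, with coefficients that are polynomials in the rates. Linear dependence of $3n+1$ given brackets is thus expressed by the vanishing of polynomials in the rates. These polynomials vanish on a nonempty open set, so they vanish identically. The dimension is therefore at most $3n$ for all rates.

**An exceptional path.** Let $j$ be the root and $k$ its child, with weight $m\ge3$. Put $y=y_j$ and $\epsilon=a_k/((1-m)a_j)=\pm1$. Then $y_k=c_k+\epsilon y^{1-m}$, and (14) gives

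$$
Fc_k=a_k\big(c_k^2y^m+2\epsilon c_ky\big).
$$

In the coordinates $y$ and $z=1/c_k$, with $n=2(m-1)$, we obtain

$$
E=a_j\partial_y,\qquad F=a_j\big(y^2\partial_y+nyz\,\partial_z\big)-a_ky^m\partial_z .
$$

Since $m\le n$, both fields lie in the span of

$$
\partial_y,\quad y\partial_y,\quad z\partial_z,\quad y^2\partial_y+nyz\,\partial_z,\quad y^r\partial_z\ \ (0\le r\le n).
$$

This span is closed under brackets, and is one of Lie's classical algebras of planar vector fields. The only bracket that could raise $r$ beyond $n$ is

$$
[y^2\partial_y+nyz\,\partial_z,\;y^r\partial_z]=(r-n)y^{r+1}\partial_z,
$$

and it vanishes for $r=n$. The coordinates are valid on a dense open set, so the original algebra is finite-dimensional. $\square$

## E. The Proof of Theorem 5.1 and Corollary 5.2

We use the following known result.

**Theorem E.1** (Palais, 1957, Chapter IV). *Let $\mathfrak g$ be a finite-dimensional Lie algebra of smooth vector fields on a manifold, generated by complete vector fields. Then there is a connected Lie group of dimension $\dim\mathfrak g$ that acts smoothly on the manifold and whose infinitesimal generators are exactly the elements of $\mathfrak g$.*

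*Proof of Theorem 5.1.* (S1) implies (S2) with the same $D$. If (S2) or (S3) holds, Propositions 5.3 and 5.4 show that $\dim\mathfrak g\le D$ and that the network is a HiPPO forest.

Conversely, let the network be a HiPPO forest. Its fields are smooth and bounded, hence complete. Proposition 5.5 and Theorem E.1 give (S1) with $D=\dim\mathfrak g$.

The fields $V_u$ with $|u|\le R$ form a bounded subset of $\mathfrak g$. The group elements of the chunks in (S3) therefore lie in a closed ball for a left-invariant Riemannian metric, and this ball is compact. It can be covered by $O(\varepsilon^{-\dim\mathfrak g})$ balls of radius $\varepsilon$, and the action is Lipschitz on compact sets. This gives (S3) with $D=\dim\mathfrak g$. $\square$

*Proof of Corollary 5.2.* The first two statements follow from Propositions 5.3 and 5.4, since a bounded activation has $\gamma_k=0$. In the third, every two neurons are comparable, so the forest is a single path. It has at least three neurons and hence no exceptional edge. After reordering, $M=2T$, and (1) gives the claim. $\square$

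## F. The Proof of Proposition 7.1

Let $S(\phi)=\sum_k\frac2{a_k}(1-\cos\phi_k)$. By (4),

$$
\dot S=\sum_k2\sin\phi_k\sin(\theta_k-\phi_k)=\sum_k(\cos\theta_{k+1}-\cos\theta_k)=\cos\theta_N-\cos u .
$$

Every history therefore satisfies

$$
\int_{-\infty}^0(1-\cos u)\,dt=S(\phi^*)+\int_{-\infty}^0(1-\cos\theta_N)\,dt,
$$

which proves (8). Equality holds exactly when $u=2\sum_k\phi_k$ modulo $2\pi$ almost everywhere. In that case

$$
\dot\phi_k=a_k\sin\Big(\phi_k+2\sum_{l>k}\phi_l\Big).\tag{16}
$$

This equation has only one solution with $\phi(0)=\phi^*$, which gives uniqueness.

It remains to show that this solution tends to $0$ as $t\to-\infty$, for almost every $\phi^*$. Reverse time, and argue by downward induction on $k$. Fix values $\phi^*_l$, $l>k$, for which these coordinates tend to $0$. Then $\phi_k$ solves

$$
\dot\phi_k=-a_k\sin(\phi_k+\eta(t)),\qquad \eta(t)\to0,
$$

on the circle. For large times, outside any fixed neighborhoods of $0$ and $\pi$, the motion is toward $0$ with speed bounded below. So every solution tends to $0$ or to $\pi$.

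At large times, the distance between two different solutions increases while both are near $\pi$. Hence at most one value of $\phi_k^*$ leads to $\pi$. Fubini's theorem completes the induction. $\square$
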